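# How Stable Are Relatedness Scores? A Gap-Free Bound of Optimal Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bast and Majumdar explained spectral retrieval through the curve that records, for a pair of terms, the corresponding entry of the rank-$k$ singular projector as $k$ varies. Their perturbation bound treats one point of this curve at a time, and it requires the Frobenius norm of the perturbation to be small compared with the singular value gap at that point. We bound the whole curve, for every real matrix and every pair of terms. Call a dimension unstable if a perturbation $E$ moves its score by more than $\delta\in(0,1]$. We prove that the gaps at all unstable dimensions *add up* to at most
$$\frac{60}{\delta}\Big(\sum_{l\le\lceil1/\delta\rceil}\frac{s_l^2}{l}\Big)^{1/2},$$
where $s_1\ge s_2\ge\cdots$ are the singular values of $E$. For $\delta\le1/8$ this is optimal up to a constant factor under any prescribed upper bounds on the $s_l$. It is optimal already for nonnegative matrices, and both for perfectly related and for completely unrelated terms. In the spectral norm the bound is $O(\|E\|\delta^{-1}\sqrt{\log(2/\delta)})$, where the known estimates for Lipschitz functions of operators give a full logarithm.

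**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models

**General Terms:** Theory

**Keywords:** Latent Semantic Indexing, Curve of Relatedness Scores, Matrix Perturbation, Spectral Gap

## 1. INTRODUCTION

Latent semantic indexing (LSI) [10] compares queries and documents after projecting them on the top $k$ left singular vectors of the term-document matrix. Bast and Majumdar [4] observed that the $(i,j)$ entry of this projector acts as a relatedness score for terms $i$ and $j$, and they studied it as a function of $k$. For two terms with the same co-occurrence pattern, the curve rises, drops once by $1/2$, and rises again. For two terms that no chain of co-occurrences connects, it is zero.

Real collections contain such pairs only approximately, so the explanation depends on a stability statement. This is Lemma 2 of [4]. Suppose that rows $i$ and $j$ of the top $k$ singular vectors coincide, and that the Frobenius norm of a perturbation is at most a fraction $f<1/4$ of the gap $\sigma_k-\sigma_{k+1}$. Then the $k$th score moves by at most $8f$. To follow a stretch of the curve with this lemma, one needs the perturbation to be smaller than every gap along the way. In a large collection, most gaps are tiny.

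Two lines of earlier work bear on this problem. The first consists of the theorems of Davis and Kahan [9] and Wedin [20], which underlie the analyses of LSI in [16] and [3], and of their entrywise and bilinear refinements [1] [8] [12] [19]. These concern one subspace at a time and rely on its separation from the rest of the spectrum. The second is the theory of Lipschitz functions of operators [5] [17] [7] [15] [2], which needs no separation. As Section 2 explains, it implies bounds on an average of the error along the curve. These are the strongest gap-free bounds for arbitrary perturbations that we know, and we take them as our benchmark.

In this paper we determine, up to a constant factor, how much of the curve a perturbation can move by a given amount $\delta\le1/8$. The lemma of [4] says that *each* gap at which the score moves is small. Our Theorem 1 says that the *sum* of these gaps is small, with no hypothesis on the matrix or the terms. Compared with the benchmark, it replaces a logarithm by its square root for the spectral norm, and a factor $p$ by $\sqrt p$ for the Schatten $p$-norm. Theorem 2 gives matching examples, whatever bounds are prescribed for the singular values of the perturbation.

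Several ideas in the proofs come from elsewhere. The square root of a logarithm is the growth rate familiar from Bloch functions, as in the work of Makarov [13]. The truncation in Section 3.2 is an analytic version of the stopping arguments of Burkholder and Gundy [6]. The resolvent identity in Section 3.1 is standard in the theory of dissipative and smooth perturbations [11]. Lacunary series and Hankel matrices, which we use in Section 5, are classical sources of extremal examples [21] [18]. To our knowledge, the two theorems are new.

## 2. VIEWING STABILITY AS A SUM OF GAPS

Let $A$ and $E$ be real $m\times n$ matrices and let $r=\min(m,n)$. Fix singular value decompositions $A=U\Sigma V^T$ and $A+E=U'\Sigma'V'^T$, each with $r$ singular values in descending order. If they are not unique, any choice will do. Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $A$, put $\sigma_{r+1}=0$, and let $g_k=\sigma_k-\sigma_{k+1}$. Let $P_k$ and $P_k'$ be the projectors on the first $k$ columns of $U$ and $U'$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius and Schatten norms, and $|\cdot|$ for the length of a vector.

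**DEFINITION 1.** *For unit vectors $x,y\in\mathbb R^m$, let $c_k=x^TP_ky$ and $c_k'=x^TP_k'y$. Dimension $k$ is* $\delta$-unstable *if $|c_k-c_k'|>\delta$. The* unstable width *is*
$$W(\delta)=\sum_{k\ \delta\text{-unstable}}g_k .$$

For $x=e_i$ and $y=e_j$, the map $k\mapsto c_k$ is the curve of relatedness scores of [4]. For a normalized query and a normalized document, it is their dot product in the concept space.

The weights $g_k$ have a simple meaning. If the dimension is selected by keeping the singular values above a threshold, then $W(\delta)$ is the total length of the thresholds that select an unstable dimension. Counting unstable dimensions without weights cannot work. For $A=U=I$, an arbitrarily small $E$ can make $e_i+e_j$ the first singular direction and $e_i-e_j$ the last, which changes all scores but one from $0$ to $1/2$.

**DEFINITION 2.** *For a matrix $E$ with singular values $s_1\ge s_2\ge\cdots$, continued by zeros, and for $0<\delta\le1$, let*
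$$\|E\|_\delta=\Big(\sum_{l\le\lceil1/\delta\rceil}\frac{s_l^2}{l}\Big)^{1/2}.$$
*We use the same notation for any nonincreasing nonnegative sequence $s=(s_l)$.*

This is a unitarily invariant norm. Indeed, as a function of the singular values it is the maximum, over all rearrangements of the weights, of weighted Euclidean norms. Our main result is the following.

**THEOREM 1.** *For all real matrices $A$ and $E$ of the same size, all unit vectors $x$ and $y$, and all $0<\delta\le1$,*
$$W(\delta)\le\frac{60\,\|E\|_\delta}{\delta}.$$

*Remark.* Since $\|E\|_\delta\le\|E\|_F$, keeping a single term of the sum $W(\delta)$ recovers Lemma 2 of [4], without its assumption on the rows and with a larger constant. We make no attempt to optimize the constant.

The first step is to pass to symmetric matrices. For real symmetric $H_0,H_1$ and a unit vector $w$, define
$$D(t)=w^T\big(\mathbf 1_{(t,\infty)}(H_0)-\mathbf 1_{(t,\infty)}(H_1)\big)w .\tag{1}$$
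This is a step function of bounded support. To make thresholds and dimensions correspond, we give the perturbed matrix the singular values of the original one.

**LEMMA 1.** *Let $B=U'\Sigma V'^T$, and put*
$$H_0=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad H_1=\begin{bmatrix}0&B\\B^T&0\end{bmatrix},\qquad F=H_1-H_0 .$$

*(a) In every unitarily invariant norm, $B-A$ is at most twice as large as $E$. Moreover, $\|F\|_{\delta/2}\le\sqrt6\,\|E\|_\delta$.*

*(b) If $v\in\mathbb R^m$ is a unit vector and $w=(v,0)$, then $|D(t)|=|D(-t)|=\frac12|v^T(P_k-P_k')v|$ for $\sigma_{k+1}<t<\sigma_k$.*

PROOF. Mirsky's theorem [14] states that $\Sigma-\Sigma'$ is at most as large as $E$ in every unitarily invariant norm. Since $B-A=E+U'(\Sigma-\Sigma')V'^T$, the first claim follows. The nonzero singular values of $F$ are those of $B-A$, each taken twice. We have $\lceil2/\delta\rceil\le2\lceil1/\delta\rceil$ and $\frac1{2l-1}+\frac1{2l}\le\frac3{2l}$. Hence $\|F\|_{\delta/2}^2\le\frac32\|B-A\|_\delta^2\le6\|E\|_\delta^2$.

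For (b), let $u_l$ and $v_l$ be the columns of $U$ and $V$. The vectors $(u_l,\pm v_l)/\sqrt2$ are eigenvectors of $H_0$ with eigenvalues $\pm\sigma_l$, and $H_0$ vanishes on their orthogonal complement. So the spectral mass of $w$ above $t$ is $\frac12v^TP_kv$, and its mass above $-t$ is $1-\frac12v^TP_kv$. The same holds for $H_1$ with $P_k'$. □

Lemma 1 also shows what earlier results give. Let $\varphi$ be the even Lipschitz function with $\varphi(0)=0$ whose slope is the sign of $c_k-c_k'$ on $(\sigma_{k+1},\sigma_k)$ for unstable $k$, and zero elsewhere on the positive axis. Summation by parts yields
$$\delta W(\delta)\le\sum_{k\text{ unstable}}g_k|c_k-c_k'|=(x,0)^T\big(\varphi(H_0)-\varphi(H_1)\big)(y,0)\le\|\varphi(H_0)-\varphi(H_1)\| .$$
The function $\varphi$ is $1$-Lipschitz, and its oscillation is at most $W(\delta)$. The last norm is therefore known to be

- at most $\|F\|_F$, by Birman and Solomyak [5];
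- $O(p\|F\|_{S_p})$ for $2\le p<\infty$, by Potapov and Sukochev [17], with the order of the constant due to Caspers et al. [7];
- $O(\sum_l s_l(F)/l)$, by Nazarov and Peller [15];
- $O(\|F\|\log(2+W(\delta)/\|F\|))$, by Aleksandrov and Peller [2, Section 7].

The table compares the resulting bounds on $\delta W(\delta)$ with ours, omitting absolute constants. The last column is justified in Section 4.

| Measure of $E$ | From earlier work | From Theorem 1 |
|---|---|---|
| Frobenius norm | $\lVert E\rVert_F$ | $\lVert E\rVert_F$ |
| Schatten norm, $p\ge2$ | $p\,\lVert E\rVert_{S_p}$ | $\sqrt p\,\lVert E\rVert_{S_p}$ |
| spectral norm | $\lVert E\rVert\log(2/\delta)$ | $\lVert E\rVert\sqrt{\log(2/\delta)}$ |
| all singular values | $\sum_l s_l/l$ | $(\sum_{l\le\lceil1/\delta\rceil}s_l^2/l)^{1/2}$ |

For the Frobenius norm, then, the right order already follows from [5]. In the other rows, the gain comes from adding the contributions of different scales in squares.

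## 3. BOUNDING THE UNSTABLE WIDTH

In Sections 3.1 and 3.2, $H_0$ and $H_1$ are arbitrary real symmetric matrices, $F=H_1-H_0$, and $w$ is a real unit vector. We write $z=t+\mathrm i\eta$ for a point of the upper half-plane, and we fix a parameter $L>0$ to be chosen later.

### 3.1 Damped resolvents

The resolvent applied to $w$ is large where the spectral mass of $w$ is concentrated. We divide it by a scalar factor that cancels this growth. For $a=0,1$, let
$$G_a(z)=w^T(H_a-z)^{-1}w,\qquad d_a(z)=1-\mathrm iLG_a(z),\qquad \xi_a(z)=\frac{(H_a-z)^{-1}w}{d_a(z)} .$$

**LEMMA 2.** *For $a=0,1$ and every $\eta>0$,*

*(a) $\operatorname{Re}d_a\ge1$ and $\eta|\xi_a|^2\le\min\{1/(4L),\,1/\eta\}$;*

*(b) the matrix $Q_a=\int_{\mathbb R}\xi_a\xi_a^*\,dt$ satisfies $0\preceq Q_a\preceq(\pi/L)I$ and $\operatorname{tr}Q_a\le\pi/\eta$.*

PROOF. We drop the index. By the spectral theorem, $\operatorname{Im}G=\eta|(H-z)^{-1}w|^2\in(0,1/\eta]$ and $\int\operatorname{Im}G\,dt=\pi$. Hence $\operatorname{Re}d=1+L\operatorname{Im}G\ge1$, and
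$$\eta|\xi|^2=\frac{\operatorname{Im}G}{|d|^2}\le\frac{\operatorname{Im}G}{(1+L\operatorname{Im}G)^2}\le\min\Big\{\frac1{4L},\operatorname{Im}G\Big\}.$$
This proves (a), and integrating over $t$ gives the trace bound.

Now let $T=H-\mathrm iLww^T$. Since $\operatorname{Im}v^*(T-z)v\le-\eta|v|^2$ for all $v$, the inverse $X(z)=(T-z)^{-1}$ exists and is analytic in the upper half-plane. Direct multiplication gives $(T-z)\xi=w$, so $\xi=Xw$. Therefore
$$\frac{X-X^*}{2\mathrm i}=X\,(\eta I+Lww^T)\,X^*\succeq L\,\xi\xi^* .$$
We have $X(z)=-I/z+O(|z|^{-2})$. Closing the contour by a semicircle in the upper half-plane shows that $\int_{-\rho}^{\rho}X(t+\mathrm i\eta)\,dt\to\mathrm i\pi I$ as $\rho\to\infty$. Integrating the last display thus gives $LQ\preceq\pi I$. □

The next lemma measures the difference between $G_0$ and $G_1$ after damping. This is where the norm of Definition 2 arises.

**LEMMA 3.** *Let $N(\eta)=\eta\int_{\mathbb R}\big|\frac{G_0-G_1}{d_0d_1}\big|^2dt$. For $0<\delta\le1$,*
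$$\int_0^\infty N(\eta)\,d\eta\le2\pi\delta^2L+\frac{3\pi}{2L}\|F\|_\delta^2 .$$

PROOF. Here $s_1\ge s_2\ge\cdots$ denote the singular values of $F$. We use two expressions for the integrand:
$$\frac{G_0-G_1}{d_0d_1}=w^T\xi_0-w^T\xi_1=\xi_0^TF\xi_1 .$$
The first holds because $G_0d_1-G_1d_0=G_0-G_1$. The second follows from $(H_0-z)^{-1}-(H_1-z)^{-1}=(H_0-z)^{-1}F(H_1-z)^{-1}$ and the symmetry of $H_0$.

For $\eta\le\delta L$, the first expression and Lemma 2(b) give $N(\eta)\le4\pi\eta/L$. This range contributes at most $2\pi\delta^2L$.

For the other ranges, the second expression, the inequality $|\xi_0^TF\xi_1|\le|\xi_0||F\xi_1|$ and Lemma 2(a) give
$$N(\eta)\le\min\Big\{\frac1{4L},\frac1\eta\Big\}\operatorname{tr}(F^2Q_1).$$
For $\eta\ge L$ this is at most $\pi s_1^2/\eta^2$. That range contributes at most $\pi s_1^2/L\le\pi\|F\|_\delta^2/L$.

For $\delta L<\eta<L$, put $p=\lfloor L/\eta\rfloor\ge1$. Let $\kappa_l$ be the diagonal entries of $Q_1$ in an eigenbasis of $F$, ordered like the $s_l$ and continued by zeros. Then $0\le\kappa_l\le\pi/L$ and $\sum_l\kappa_l\le\pi/\eta\le\pi(p+1)/L$. Consequently,
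$$\operatorname{tr}(F^2Q_1)\le\sum_{l\le p}(s_l^2-s_p^2)\kappa_l+s_p^2\sum_l\kappa_l\le\frac\pi L\Big(\sum_{l\le p}s_l^2+s_p^2\Big)\le\frac{2\pi}L\sum_{l\le p}s_l^2 .$$
Thus $N(\eta)\le\frac{\pi}{2L^2}\sum_{l\le L/\eta}s_l^2$. In this range the term $s_l^2$ occurs only if $l\le1/\delta$, and then only for $\eta\le L/l$. So the range contributes at most $\frac\pi{2L}\|F\|_\delta^2$. □

### 3.2 Adding up the scales

We now turn Lemma 3 into a bound on the set where $D$ is large. The idea is to integrate a bounded function of the harmonic extension of $D$, chosen so that its Laplacian carries exactly the damping factors $d_0$ and $d_1$.

**LEMMA 4.** *For $0<\delta\le1$, the function $D$ from (1) satisfies*
$$\operatorname{meas}\{t:|D(t)|>\delta\}\le\frac{12\,\|F\|_\delta}{\delta}.$$

PROOF. We may assume $F\ne0$. Let $\Phi(z)=\int D(s)(s-z)^{-1}ds$ and $u=\frac1\pi\operatorname{Im}\Phi$. Then $u$ is the Poisson integral of $D$, so $u(t+\mathrm i\eta)\to D(t)$ as $\eta\to0$ for all but finitely many $t$. Since $\int_{-\infty}^\lambda(s-z)^{-2}ds=-(\lambda-z)^{-1}$, we have $d\Phi/dz=G_1-G_0$. Hence $|\nabla u|=|G_0-G_1|/\pi$.

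Define
$$\Gamma=\frac{u^2}{\delta^2}+\log|d_0|^2+\log|d_1|^2,\qquad \beta(\eta)=\int_{\mathbb R}\big(1-e^{-\Gamma(t+\mathrm i\eta)}\big)\,dt .$$
By Lemma 2(a), both logarithms are harmonic and nonnegative. Therefore
$$\Delta\big(1-e^{-\Gamma}\big)=e^{-\Gamma}\big(\Delta\Gamma-|\nabla\Gamma|^2\big)\le e^{-\Gamma}\,\frac{2|\nabla u|^2}{\delta^2}\le\frac2{\pi^2\delta^2}\Big|\frac{G_0-G_1}{d_0d_1}\Big|^2.\tag{2}$$

The functions $\Phi$ and $\log d_a$ are analytic at infinity, with $\Phi=O(1/|z|)$ and $\log d_a=\mathrm iL/z+O(|z|^{-2})$. It follows that
$$\Gamma=\frac{4L\eta}{|z|^2}+O(|z|^{-2})\qquad(|z|\to\infty),$$
and that the first and second derivatives of $\Gamma$ are $O(|z|^{-2})$. This has two consequences. First, $0\le\beta(\eta)\le\int\Gamma\,dt=4\pi L+O(1/\eta)$ as $\eta\to\infty$. Second, $\beta$ may be differentiated twice under the integral, and the second $t$-derivative of $1-e^{-\Gamma}$ integrates to zero over each horizontal line. So (2) gives
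$$\beta''(\eta)\le\frac{2}{\pi^2\delta^2}\,\frac{N(\eta)}{\eta}.$$

Let $\gamma(\eta)=\frac2{\pi^2\delta^2}\int_\eta^\infty(1-\eta/s)N(s)\,ds$. By Lemma 3, $\gamma$ is bounded and tends to $0$ at infinity. Its second derivative is the right side of the last display. Thus $\beta-\gamma$ is concave on $(0,\infty)$ and bounded below, and hence nondecreasing. It is therefore at most $4\pi L$ everywhere. Using Lemma 3 again, we obtain for all $\eta>0$
$$\beta(\eta)\le4\pi L+\frac2{\pi^2\delta^2}\int_0^\infty N\le\Big(4\pi+\frac4\pi\Big)L+\frac{3\|F\|_\delta^2}{\pi\delta^2L}.$$

Finally, $\Gamma\ge u^2/\delta^2$, so Fatou's lemma gives
$$(1-e^{-1})\operatorname{meas}\{|D|>\delta\}\le\liminf_{\eta\to0}\beta(\eta).$$
Choose $L=\|F\|_\delta/(4\delta)$. The resulting constant is $(\pi+13/\pi)/(1-e^{-1})<12$. □

### 3.3 Back to the curve

It remains to combine the two reductions, from rectangular to symmetric matrices and from two vectors to one.

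PROOF OF THEOREM 1. For a unit vector $v\in\mathbb R^m$, let $W_v$ be the sum of the $g_k$ over all $k$ with $|v^T(P_k-P_k')v|>\delta$. By Lemma 1(b), each such $k$ contributes two intervals of length $g_k$ on which $|D|>\delta/2$. These intervals are disjoint. Lemma 4 and Lemma 1(a) now give
$$2W_v\le\frac{24\|F\|_{\delta/2}}{\delta}\le\frac{24\sqrt6\,\|E\|_\delta}{\delta}.$$

Write $(x\pm y)/2=\sqrt{\alpha_\pm}\,v_\pm$ with unit vectors $v_\pm$. Then $\alpha_++\alpha_-=1$, and every symmetric matrix $Y$ satisfies
$$x^TYy=\alpha_+v_+^TYv_+-\alpha_-v_-^TYv_- .$$
So a dimension that is unstable for $x$ and $y$ is counted in $W_{v_+}$ or in $W_{v_-}$. Hence $W(\delta)\le24\sqrt6\,\|E\|_\delta/\delta$, and $24\sqrt6<60$. □

## 4. GAP-FREE GUARANTEES

We first translate Theorem 1 into the usual norms.

**COROLLARY 1.** *For $0<\delta\le1$ and $2\le p<\infty$,*
$$W(\delta)\le\frac{60\|E\|}{\delta}\sqrt{1+\ln\lceil1/\delta\rceil}\qquad\text{and}\qquad W(\delta)\le\frac{60\|E\|_{S_p}}{\delta}\sqrt{p/2}.$$

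PROOF. The first bound follows by summing the harmonic series. The second is clear for $p=2$. For $p>2$, put $q=p/(p-2)$. Hölder's inequality gives $\|E\|_\delta^2\le\|E\|_{S_p}^2(\sum_ll^{-q})^{1/q}$, and $\sum_ll^{-q}\le q/(q-1)=p/2$. □

The next statement has the same form as Lemma 2 of [4]. The single gap is replaced by the width of a whole range of singular values, however many singular values that range contains.

**COROLLARY 2.** *Draw $t$ uniformly from a subinterval of $(0,\sigma_1)$ of length $\Lambda$, and let $k$ be the number of singular values of $A$ above $t$. Let $0<\alpha<1$, and suppose that $f=\|E\|/(\alpha\Lambda)$ lies in $(0,1]$. Then, with probability at least $1-\alpha$,*
$$|c_k-c_k'|\le60f\sqrt{1+\ln(1/f)} .$$

PROOF. Let $\delta$ be the right side. Since $\|P_k-P_k'\|\le1$, we may assume $\delta<1$. Then $\lceil1/\delta\rceil\le2/\delta\le1/f$, and Corollary 1 gives $W(\delta)\le\|E\|/f=\alpha\Lambda$. The probability of drawing an unstable dimension is at most $W(\delta)/\Lambda$. □

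For example, suppose that the range consists of $h$ equal gaps and that $\alpha$ is fixed. The bounds based on a single gap then give an error of order $h\|E\|/\Lambda$. Corollary 2 does not depend on $h$. At most thresholds in the range, the perturbed curve of a perfectly related pair stays close to the ideal shape of [4], and that of a completely unrelated pair stays close to zero.

If only the first $k_0$ dimensions are in use, a term may carry little weight in them, and all its scores are then small. The bound adapts to this situation.

**COROLLARY 3.** *Let $0<\delta\le1$ and $k_0\le r$, and put $\ell_x=|P_{k_0}x|$ and $\ell_y=|P_{k_0}y|$. Outside a set of dimensions whose gaps sum to at most $60\|E\|_\delta/\delta$, every $k\le k_0$ with $\sigma_k-\sigma_{k_0+1}>\|E\|$ satisfies*
$$|c_k-c_k'|\le\delta\,\ell_x\ell_y+\epsilon_k(\ell_x+\ell_y)+\epsilon_k^2,\qquad\text{where }\ \epsilon_k=\frac{\|E\|}{\sigma_k-\sigma_{k_0+1}-\|E\|}.$$

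PROOF. We first recall Wedin's argument [20]. Let a subscript $k$ denote truncation to the top $k$ singular values or vectors. Put $P=P_{k_0}$, $R=V_{k_0}V_{k_0}^T$, $X=(I-P)U_k'$, $Y=(I-R)V_k'$ and $\tilde A=(I-P)A$. Then
$$X\Sigma_k'=\tilde AY+(I-P)EV_k',\qquad Y\Sigma_k'=\tilde A^TX+(I-R)E^TU_k' .$$
Since $\|\tilde A\|=\sigma_{k_0+1}$ and $\sigma_k'\ge\sigma_k-\|E\|$, we get $\max(\|X\|,\|Y\|)\le\epsilon_k$. In particular, $\|P_k'(I-P)\|\le\epsilon_k$.

It follows that $c_k'$ differs from $(Px)^TP_k'(Py)$ by at most $\epsilon_k(\ell_x+\ell_y)+\epsilon_k^2$, while $c_k=(Px)^TP_k(Py)$. If $\ell_x\ell_y=0$ we are done. Otherwise, apply Theorem 1 to $Px/\ell_x$ and $Py/\ell_y$. □

## 5. MATCHING EXAMPLES

One might hope that the two ideal kinds of term pairs from [4] are more stable than arbitrary pairs, or that nonnegativity helps. In the worst case, neither is true. Two terms with identical rows are perfectly related in the sense of [4]. Two terms in different diagonal blocks of a block-diagonal matrix are completely unrelated.

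**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\delta\le1/8$, and let $s_1\ge s_2\ge\dots\ge0$ with $s_1>0$. Then there are entrywise nonnegative matrices $A$ and $E$, with at most $2\delta^{-1/2}$ rows and columns, and two distinct terms, such that the $l$th singular value of $E$ is at most $s_l$ for every $l$, and*
$$W(\delta)\ge\frac{c\,\|s\|_\delta}{\delta}.$$
*The two terms can be taken to have identical rows both in $A$ and in $A+E$. Alternatively, they can be taken to be completely unrelated in $A$.*

*Remark.* The choice $s_l\equiv1$ shows that the first bound of Corollary 1 has the right order. The choice $s_l=1$ for $l\le e^p$ and $s_l=0$ otherwise does the same for the second bound, when $\delta\le\min(1/8,e^{-p})$. Together, the two theorems also show that the perturbations with singular values at most $s_l$ obey a uniform bound $W(\delta)=O(1/\delta)$ exactly when $\sum_ls_l^2/l<\infty$.

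### 5.1 A chain of terms

Let $K\ge1$ and $M=16^K$. Let $J$ be the adjacency matrix of the path on the vertices $1,\dots,M-1$. Its eigenvalues, in descending order, are $\lambda_a=2\cos\theta_a$ with $\theta_a=a\pi/M$. For $\nu=1,\dots,K$ and $b=4^\nu$, let
$$T_\nu=\sum_{p=b/4}^{3b/4}e_pe_{b-p}^T .$$
This matrix reverses a block of $b/2+1$ coordinates, and the blocks for different $\nu$ are disjoint. For a symmetric matrix $Z$, let $q_k(Z)$ be the $(1,1)$ entry of the projector on the top $k$ eigenvectors of $J+Z$. The following lemma says that each $T_\nu$ adds a wave of frequency $4^\nu$ to this curve, with an amplitude that does not decay with $\nu$.

**LEMMA 5.** *Let $Z=\sum_{\nu=1}^K\zeta_\nu T_\nu$ with $0\le\zeta_\nu\le\zeta\le M^{-2}$. Let $\theta\in[\pi/4,3\pi/4]\cap[\theta_k,\theta_{k+1}]$. Then $J+Z$ and $J-Z$ each have exactly $k$ eigenvalues above $(\lambda_k+\lambda_{k+1})/2$, and*
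$$q_k(\pm Z)-q_k(0)=\mp\frac{\sin\theta}{\pi}\sum_{\nu=1}^K\zeta_\nu\cos(4^\nu\theta)+O(\zeta),$$
*where the implied constant is absolute.*

PROOF. Since $M\ge16$, the interval $[\theta_k,\theta_{k+1}]$ lies in $[\pi/6,5\pi/6]$. So the gap $\gamma=\lambda_k-\lambda_{k+1}$ is at least $\pi/M$. As $\|Z\|\le\zeta\le\gamma/4$, the first claim follows from Weyl's inequality.

With $R=(z-J)^{-1}$, we have
$$(z-J\mp Z)^{-1}-R=\pm RZR+RZRZ\,(z-J\mp Z)^{-1}.$$
Integrating along the vertical line through the midpoint of the gap, and closing the contour to the right, gives $2\pi\mathrm i$ times the difference of the projectors. The second term on the right contributes to this difference at most
$$\frac{\zeta^2}{2\pi}\int_{\mathbb R}\Big(\frac{\gamma^2}{16}+\eta^2\Big)^{-3/2}d\eta=\frac{16\zeta^2}{\pi\gamma^2}\le M^2\zeta^2\le\zeta$$
in norm. The first term contributes to the $(1,1)$ entry $\pm$ the sum of the residues of $\psi^TZ\psi$ at $\lambda_1,\dots,\lambda_k$, where $\psi=Re_1$.

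For $z=2\cos\omega$, the three-term recurrence $(z-J)\psi=e_1$ has the solution
$$\psi_p=\frac{\sin((M-p)\omega)}{\sin M\omega}=\cos p\omega-\cot(M\omega)\sin p\omega .$$
If $p+p'=b$, then
$$\psi_p\psi_{p'}=\cos p\omega\cos p'\omega-\cot(M\omega)\sin b\omega+\cot^2(M\omega)\sin p\omega\sin p'\omega .$$
Near $\theta_a$ we have $\cot(M\omega)=\frac1{M(\omega-\theta_a)}+O(|\omega-\theta_a|)$. Also, $dz=-2\sin\omega\,d\omega$. So the residue of $\psi_p\psi_{p'}$ at $z=\lambda_a$ is
$$\frac2M\sin\theta_a\sin b\theta_a-\frac2{M^2}\frac{d}{d\omega}\big[\sin\omega\sin p\omega\sin p'\omega\big]_{\omega=\theta_a}=\frac2M\sin\theta_a\sin b\theta_a+O\Big(\frac b{M^2}\Big).$$
The sum over $a\le k$ is a Riemann sum of a function whose derivative is $O(b)$. It equals
$$\frac2\pi\int_0^\theta\sin\omega\sin b\omega\,d\omega+O\Big(\frac bM\Big)=\frac2\pi\cdot\frac{\cos\theta\sin b\theta-b\sin\theta\cos b\theta}{b^2-1}+O\Big(\frac bM\Big).$$
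The matrix $T_\nu$ has $b/2+1$ such entries. So the residues of $\psi^TT_\nu\psi$ sum to
$$-\frac1\pi\sin\theta\cos b\theta+O\Big(\frac1b+\frac{b^2}M\Big).$$
The lemma follows, because $\sum_{\nu\le K}(4^{-\nu}+16^{\nu-K})=O(1)$. □

Waves with such widely separated frequencies add up like independent random variables. The precise statement is classical [21], and we include its short proof.

**LEMMA 6.** *Let $h(\theta)=\sum_{\nu=1}^K\epsilon_\nu\cos(4^\nu\theta)$ with $\epsilon_\nu\ge0$, and let $S^2=\sum_\nu\epsilon_\nu^2>0$. Then $|h|\ge S/2$ on a subset $\Theta$ of $[\pi/4,3\pi/4]$ of measure at least $\pi/24$.*

PROOF. The interval is a full period of $h$, and the mean of $h^2$ on it is $S^2/2$. A sum of two powers of $4$ determines its summands. A sum of three powers of $4$ is never a power of $4$, as one sees modulo $3$. Expanding the cosines into exponentials therefore shows that the mean of $h^4$ is at most $\frac6{16}\cdot2S^4=\frac34S^4$.

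The Paley–Zygmund inequality states that a nonnegative random variable $X$ is at least $\frac12\mathbb EX$ with probability at least $(\mathbb EX)^2/(4\,\mathbb EX^2)$. For $X=h^2$, this probability is at least $1/12$. □

### 5.2 Related and unrelated terms

We now assemble the examples. A pair of identical rows is obtained by *splitting* the first row of a matrix, that is, by replacing it with two copies, each scaled by $1/\sqrt2$. Splitting is left multiplication by an isometry, so it preserves singular values. The score of the two new terms is half of the $(1,1)$ entry of the original projector.

PROOF OF THEOREM 2. Put
$$K=\lfloor\log_{256}(1/\delta)\rfloor,\qquad\epsilon_\nu=s_{2\cdot4^\nu}\quad(\nu\ge1),\qquad S^2=\sum_{\nu=1}^K\epsilon_\nu^2 .$$
We first compare $S$ with $\|s\|_\delta$. The indices $l\le7$ contribute at most $3s_1^2$ to $\|s\|_\delta^2$. The indices with $2\cdot4^\nu\le l<2\cdot4^{\nu+1}$ contribute at most $2\epsilon_\nu^2$. Since $\lceil1/\delta\rceil\le4^{4K+4}$, only $\nu\le4K+3$ occur. By monotonicity, $\sum_{\nu\le4K+3}\epsilon_\nu^2\le4S^2+3s_1^2$. Hence
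$$\|s\|_\delta\le3(s_1+S).\tag{3}$$
Let $C_0$ be the implied constant of Lemma 5, and let $C_1=\max(40,90C_0)$. We distinguish two cases.

*Case 1: $S<C_1s_1$.* By (3), it suffices to achieve $W(\delta)\ge g$, where $g=s_1/(8\delta)\ge s_1$. A perturbation of rank one will do.

For related terms, split the first rows of
$$A_0=\begin{bmatrix}g&g/2\\g/2&g\end{bmatrix}\qquad\text{and}\qquad E_0=s_1e_1e_1^T .$$
The first gap is $g$, and the first score changes by $s_1/\big(4\sqrt{g^2+s_1^2}\big)\ge\sqrt2\,\delta$.

For unrelated terms, take $A=\operatorname{diag}(2g,g)$ and $E=s_1e_2e_1^T$. The first gap is again $g$. The first score changes from $0$ to
$$\frac{2gs_1}{\sqrt{(3g^2-s_1^2)^2+16g^2s_1^2}}\ge\frac{2s_1}{5g}>\delta .$$

*Case 2: $S\ge C_1s_1$.* Then $K\ge1$, and $M=16^K\le\delta^{-1/2}$. By (3), it suffices to achieve $W(\delta)\ge S/(240\delta)$. Let
$$\Lambda=\frac S{40\delta},\qquad A_0=\Lambda(3I+J),\qquad E_0=\sum_{\nu=1}^K\epsilon_\nu T_\nu,\qquad Z=E_0/\Lambda .$$
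Both $A_0$ and $E_0$ are nonnegative. The nonzero singular values of $E_0$ are the nonzero $\epsilon_\nu$, each with the size of its block as multiplicity. The first $\nu$ blocks have at most $4^\nu$ coordinates in total. So even if every singular value is listed twice, $\epsilon_\nu$ occupies only positions $l\le2\cdot4^\nu$, and there $\epsilon_\nu\le s_l$.

We have $\zeta:=s_1/\Lambda\le\delta\le M^{-2}$, so Lemma 5 applies. Moreover, $A_0$ and $A_0\pm E_0$ are positive definite, so their eigenvectors are their singular vectors. Let $\Theta$ be the set from Lemma 6, and call $k$ *marked* if $[\theta_k,\theta_{k+1}]$ meets $\Theta$. For marked $k$, the main term in Lemma 5 has absolute value at least $S/(2\sqrt2\,\pi\Lambda)\ge S/(9\Lambda)$. The error term is at most $C_0s_1/\Lambda\le S/(90\Lambda)$. Therefore
$$q_k(Z)-q_k(0)\ \text{ and }\ q_k(-Z)-q_k(0)\ \text{ have opposite signs and absolute values at least }\frac{S}{10\Lambda}=4\delta.\tag{4}$$
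The gaps of $A_0$ at the marked dimensions sum to
$$\Lambda\sum_{k\text{ marked}}\int_{\theta_k}^{\theta_{k+1}}2\sin\theta\,d\theta\ \ge\ \Lambda\sqrt2\cdot\frac\pi{24}\ \ge\ \frac\Lambda6=\frac S{240\delta}.\tag{5}$$

For related terms, split the first rows of $A_0$ and $E_0$. By (4), the score at every marked dimension changes by at least $2\delta$. So (5) gives the claim.

For unrelated terms, take the first term of each block in
$$A=\begin{bmatrix}A_0&0\\0&A_0\end{bmatrix},\qquad E=\begin{bmatrix}0&E_0\\E_0&0\end{bmatrix}.$$
The singular values of $E$ are those of $E_0$, listed twice. Let $k$ be marked. The gap of $A$ at dimension $2k$ is the gap of $A_0$ at dimension $k$, and $c_{2k}=0$. On vectors of the form $(v,\pm v)$, the matrix $A+E$ acts as $A_0\pm E_0$. By the first claim of Lemma 5, its top $2k$ eigenvectors consist of the top $k$ of each kind. Hence
$$c'_{2k}=\tfrac12\big(q_k(Z)-q_k(-Z)\big),$$
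which has absolute value at least $4\delta$ by (4). Again (5) gives the claim.

The matrices have at most $3$ rows and columns in Case 1 and at most $2M$ in Case 2. Both numbers are at most $2\delta^{-1/2}$. □

## 6. CONCLUSIONS AND OUTLOOK

The curve of relatedness scores is stable in a sense that requires no individual gap to be large. A perturbation can move it by more than $\delta$ only on a set of thresholds of length $O(\|E\|_\delta/\delta)$. For $\delta\le1/8$ this order is exact in the worst case, even for the ideal term pairs of Bast and Majumdar. This supports their proposal to read the curve as a whole, since a single dimension with a tiny gap carries no such guarantee.

Our bound does not by itself certify their two algorithms. These test the sign and the total variation of the curve, and both quantities can react to changes smaller than $\delta$ or confined to the exceptional dimensions. Theorem 1 suggests studying tests that weight each dimension by its gap and tolerate a small exceptional weight. Whether such tests retrieve better on real collections is an experimental question that we have not addressed.
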